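# Subtour elimination asymptotically implies the convex spectral constraints for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The traveling salesman problem (TSP) asks for a cheapest cycle through $n$ given cities. The standard lower bound on its value is the Held–Karp bound, obtained from the linear program with degree and subtour elimination constraints. When the costs are symmetric and satisfy the triangle inequality, this bound is at least $\frac23$ of the optimum [17, 20]. A new family of constraints is therefore judged by what it adds to this linear program.

One natural family comes from eigenvalues. All tours on $n$ cities have the same spectrum, so any convex condition satisfied by that spectrum is a valid constraint. Cvetković et al [6] used the algebraic connectivity in this way. Çezik and Iyengar [4] proposed obtaining stronger semidefinite relaxations from further properties of the spectrum. Their examples include the number of spanning trees and the singular values of the skew part of the directed adjacency matrix. The spanning tree constraint also appears in de Klerk et al [7], and a recent bound of Wolff [19] uses the entire spectrum.

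Without the subtour constraints, the relaxations of [6, 7, 19] have unbounded integrality gaps [11, 19]. This does not tell us whether eigenvalues are useful in addition to the subtour constraints. To our knowledge, that question has been answered only for individual constraints. Goemans and Rendl [10] showed that subtour elimination implies the connectivity constraint, and Gutekunst and Williamson [12] showed the same for the spanning tree constraint. We answer it for the whole family, up to an error that vanishes as $n\to\infty$.

In Section 2, we define spectral constraints. They are the convex conditions on the eigenvalues of the adjacency matrix, or equivalently of the Laplacian. We also allow such conditions on the Hermitian matrices $\zeta X+\bar\zeta X'$, where $X$ is the directed adjacency matrix and $|\zeta|=1$.

In Section 3, we prove the main inequality (Theorem 1). Take any point of the subtour polytope and any principal submatrix of order $m<n$. The sum of its $k$ largest eigenvalues is at most
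$$\frac{2m}{\pi}\sin\frac{\pi k}{m}.$$
Equivalently, no convex function has a larger average over its eigenvalues than over the limiting spectrum of a long tour. The proof combines a description of the subtour polytope by second differences of set functions with an inequality for matrix entropy. As a by-product we obtain a Berezin–Li–Yau inequality, with the best constant, for bridgeless metric graphs.

In Section 4, we impose all spectral constraints at once on the subtour relaxation. On every instance with nonnegative costs satisfying the triangle inequality, symmetric or not, the bound rises by a factor of at most $1+O(\log n/n)$ (Theorem 2 and Corollary 2). We also show that shrinking the subtour polytope about its center by the factor $1-20/n$, for $n\ge20$, makes every spectral constraint hold exactly. Whether the shrinking can be omitted remains open.

## 2 Spectral relaxations for the traveling salesman problem

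Let $V=\{1,\dots,n\}$ with $n\ge3$. We write $X'$ for the transpose, $X^*$ for the adjoint, and $C\bullet X=\sum_{i,j}C_{ij}X_{ij}$. The eigenvalues of a Hermitian matrix $H$ are $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, and $\sigma_k(H)$ is the sum of the first $k$. By Ky Fan's principle,
$$\sigma_k(H)=\max\{\mathbf{Tr}(Q^*HQ):Q^*Q=I_k\},$$
so $\sigma_k$ is convex. This fact and the Cauchy interlacing theorem can be found in [14].

The directed subtour polytope $\mathcal D_n$ consists of the real matrices $X$ with
$$X\ge0,\quad \mathbf{diag}(X)=0,\quad X\mathbf 1=X'\mathbf 1=\mathbf 1,\quad \sum_{i\in S,\,j\notin S}X_{ij}\ge1\quad(\emptyset\ne S\subsetneq V).$$
The undirected subtour polytope $\mathcal P(V)$ consists of the symmetric matrices $A$ with
$$A\ge0,\quad \mathbf{diag}(A)=0,\quad A\mathbf 1=2\cdot\mathbf 1,\quad A(\delta(S)):=\sum_{i\in S,\,j\notin S}A_{ij}\ge2\quad(\emptyset\ne S\subsetneq V).$$
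The map $X\mapsto X+X'$ sends $\mathcal D_n$ onto $\mathcal P(V)$. Thus
$$z_{\rm LP}=\min\{C\bullet X:X\in\mathcal D_n\}$$
is the Held–Karp bound for both symmetric and asymmetric costs. We write $Z$ for the permutation matrix of a directed tour and $z^*$ for the optimal tour cost.

For a complex number $\zeta$ of modulus one, put
$$H_\zeta(X)=\zeta X+\bar\zeta X'.$$
The degree constraints make $\mathbf 1$ an eigenvector with eigenvalue $2\,\mathrm{Re}\,\zeta$. The remaining eigenvalues are those of the restriction $N_\zeta(X)$ of $H_\zeta(X)$ to $\mathbf 1^\perp$.

A *spectral constraint* requires, for some $\zeta$, that the vector of eigenvalues of $N_\zeta(X)$ lie in a convex, permutation-invariant subset of $\mathbf R^{n-1}$. It is *valid* if tours satisfy it. Any convex condition on a Hermitian matrix that depends only on its spectrum has this form, as one sees by restricting the condition to diagonal matrices. With $A=X+X'$, the following constraints discussed in [4] are examples.

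* Connectivity: $\lambda_1(N_1(X))\le2\cos(2\pi/n)$.
* Spanning trees, in the convex form of [7]: $2I-N_1(X)\succeq0$ and $\det(2I-N_1(X))\ge n^2$. By the matrix-tree theorem, this says that the principal minors of $2I-A$ of order $n-1$ are at least $n$.
* Translational invariance: upper bounds on $\sigma_k((X-X')(X'-X))$. This matrix is $H_\zeta(X)^2$ for $\zeta=\sqrt{-1}$.

The coloring constraint of [4] and the full relaxation of [7] place entrywise conditions on auxiliary matrices, and are outside this definition.

Consider the system
$$\sigma_k(N_\zeta(X))\le\sigma_k(N_\zeta(Z)),\qquad 1\le k\le n-2,\quad|\zeta|=1.\tag{1}$$
The right side does not depend on the tour $Z$, and each inequality has a semidefinite representation [1]. Both matrices have trace $-2\,\mathrm{Re}\,\zeta$. By Rado's theorem on majorization [14], (1) says that the eigenvalue vector of $N_\zeta(X)$ is a convex combination of permutations of that of $N_\zeta(Z)$. Hence (1) implies every valid spectral constraint, and the best bound obtainable from subtour and spectral constraints together is
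$$z_{\rm sp}=\min\{C\bullet X:X\in\mathcal D_n,\ X\text{ satisfies (1)}\}.$$

## 3 Eigenvalue inequalities for the subtour polytope

### 3.1 Linear inequalities from set functions

We write $S+j$ for $S\cup\{j\}$ and $S-i$ for $S\setminus\{i\}$. Suppose a tour has visited the set $S$ and is about to move from $i$ to $j$. For any set function $f$, the second differences $f(S+j)+f(S-i)-2f(S)$ telescope along the tour. A fractional point has no visiting order, but we show that it still satisfies the resulting inequality.

We need the following fact of Boyd and Pulleyblank, and recall a proof.

**Lemma 1 ([3])** *Let $|V|\ge3$ and $r\in V$. Every extreme point $A$ of $\mathcal P(V)$ has an entry $A_{uv}=1$ with $u,v\ne r$.*

*Proof.* The constraints for two-element sets give $A_{ij}\le1$. Let $E$ be the set of edges of positive weight, and call $S$ tight if $A(\delta(S))=2$. By the standard uncrossing theorem [3, 5], there is a laminar family $\mathcal L$ of tight subsets of $V-r$ whose cut vectors span $\mathbf R^E$. In particular $|E|\le|\mathcal L|$. We may add $V-r$ and its singletons to $\mathcal L$.

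Each nonsingleton $S\in\mathcal L$ is partitioned by its maximal proper subsets in $\mathcal L$. Let $q_S\ge2$ be their number. Since all these sets are tight, the edges joining different parts have total weight $q_S-1$. If the lemma fails, there are at least $q_S$ such edges. These edge sets are disjoint, and $\sum_Sq_S=|\mathcal L|-1$. At least two further edges meet $r$. Thus $|E|\ge|\mathcal L|+1$, a contradiction. ∎

**Lemma 2** *Let $f:2^V\to\mathbf R$ satisfy $f(S)=f(V\setminus S)$ for all $S$, and $f(\emptyset)=f(\{r\})=0$ for some $r\in V$. For $i\ne j$ put*
$$d_{ij}=\max_{S:\ i\in S,\ j\notin S}\big[f(S+j)+f(S-i)-2f(S)\big].$$
*Then $d_{ij}=d_{ji}$, and $\sum_{i<j}A_{ij}d_{ij}\ge0$ for every $A\in\mathcal P(V)$.*

*Proof.* We prove the statement more generally for arbitrary vertex weights $w_i>0$, with
$$d_{ij}=\max_{S:\ i\in S,\ j\notin S}\left[\frac{f(S+j)-f(S)}{w_j}+\frac{f(S-i)-f(S)}{w_i}\right].\tag{2}$$
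Replacing $S$ by its complement shows that $d_{ij}=d_{ji}$. We use induction on $|V|$, starting from $|V|=2$, where $f$ vanishes identically.

Let $|V|\ge3$. By linearity we may assume that $A$ is an extreme point. Choose $u,v$ as in Lemma 1 and merge them into one vertex $y$ of weight $w_y=w_u+w_v$. On the new vertex set $\hat V$, put $\hat A_{iy}=A_{iu}+A_{iv}$ for $i\ne y$, and keep the entries between the other vertices. The degree of $y$ is 2 and every cut of $\hat A$ is a cut of $A$, so $\hat A\in\mathcal P(\hat V)$.

Restrict $f$ to the sets that do not separate $u$ from $v$. This gives a function on the subsets of $\hat V$ that satisfies the hypotheses. Let $\hat d$ be the corresponding coefficients (2). Clearly $\hat d_{ij}\le d_{ij}$ for $i,j\ne y$.

To bound $\hat d_{iy}$, take $S$ with $i\in S$ and $u,v\notin S$, and put
$$\beta_1=\frac{f(S+u)-f(S)}{w_u},\qquad\beta_2=\frac{f(S+u+v)-f(S+u)}{w_v}.$$
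Using the set $S+u$ in the definition of $d_{uv}$ gives $\beta_2-\beta_1\le d_{uv}$. Therefore
$$\frac{f(S+u+v)-f(S)}{w_y}=\beta_1+\frac{w_v}{w_y}(\beta_2-\beta_1)\le\beta_1+\frac{w_v}{w_y}d_{uv}.$$
Add $(f(S-i)-f(S))/w_i$ and maximize over $S$. This gives the first of the inequalities
$$\hat d_{iy}\le d_{iu}+\frac{w_v}{w_y}d_{uv},\qquad\hat d_{iy}\le d_{iv}+\frac{w_u}{w_y}d_{uv},$$
and the second follows by exchanging $u$ and $v$. Multiply them by $A_{iu}$ and $A_{iv}$ respectively, and sum over $i\ne u,v$. Since $A_{uv}=1$, each of these two sets of multipliers sums to 1. Hence
$$\sum_{i\ne u,v}\hat A_{iy}\hat d_{iy}\le\sum_{i\ne u,v}(A_{iu}d_{iu}+A_{iv}d_{iv})+A_{uv}d_{uv}.$$
It follows that $\sum_{i<j}A_{ij}d_{ij}\ge\sum_{i<j}\hat A_{ij}\hat d_{ij}$, and the last sum is nonnegative by induction. ∎

These inequalities in turn imply subtour elimination. For nonempty $T\subseteq V-r$, take $f(S)=|S\cap T|\,|T\setminus S|$. Under the degree constraints, the sum in Lemma 2 then equals $|T|\,(A(\delta(T))-2)$.

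### 3.2 Matrix inequalities from entropy

We will apply Lemma 2 to a function of the Gram matrix of a family of eigenvectors restricted to $S$. The idea of following such a cumulative matrix along a line is due to Read and Schulz [16], who used it for the Lieb–Thirring inequality, extending an argument of Benguria and Loss [2]. The function needed here is
$$\eta(G)=\mathbf{Tr}\,h(G),\qquad h(s)=-s\ln s-(1-s)\ln(1-s),$$
defined for Hermitian $G$ with $0\preceq G\preceq I$. In physics it is the entanglement entropy of free fermions [15]. We use that $\eta$ is continuous, $\eta(0)=0$ and $\eta(I-G)=\eta(G)$.

Fix $\theta\in(0,\pi)$ and define the positive constants
$$\alpha=\frac\theta\pi,\qquad a=\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad b=\frac{\sin\theta}{\pi}.$$
For a complex vector $p$, put $g(p)=a+\|p\|^2\cos\theta$ if $p\ne0$, and put $g(0)=0$.

**Lemma 3** *Suppose $0\prec G\prec I$ and $G+qq^*\preceq I$. Let $W=G^\alpha(I-G)^{-\alpha}$. Then*
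$$q^*Wq\le g(q)-b\,[\eta(G+qq^*)-\eta(G)].$$

*Proof.* We may assume $q\ne0$. For a smooth function $\psi$ on $(0,\infty)$ with $\psi(1)=0$, write
$$\langle\psi\rangle=\mathrm{p.v.}\int_0^\infty\frac{\psi(t)}{(t-1)^2}\,dt,$$
with the principal value taken at $t=1$. We need three evaluations:
$$\langle\ln(1+(t-1)s)\rangle=h(s)\qquad(0\le s\le1),\tag{3}$$
$$\langle t^{-\alpha}-1\rangle=1-\theta\cot\theta,\tag{4}$$
$$\left\langle\frac{(t-1)\,t^{-\alpha}}{1+(t-1)s}\right\rangle=\pi\cot\theta-\frac\pi{\sin\theta}\Big(\frac s{1-s}\Big)^\alpha\qquad(0<s<1).\tag{5}$$

For (3), put $\tau=1+(t-1)s$. An antiderivative of the integrand is $s\ln|t-1|-\tau\ln\tau/(t-1)$. It tends to $(1-s)\ln(1-s)$ at $0$ and to $-s\ln s$ at infinity, and the contributions at $t=1$ cancel.

For the other two we use Euler's integrals
$$\int_0^\infty\frac{t^{-\alpha}}{t+c}\,dt=\frac{\pi c^{-\alpha}}{\sin\theta}\quad(c>0),\qquad\mathrm{p.v.}\int_0^\infty\frac{t^{-\alpha}}{t-1}\,dt=\pi\cot\theta.$$
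The function $(t-t^{1-\alpha})/(t-1)$ is smooth on $(0,\infty)$, with limits $0$ at $0$ and $1$ at infinity. Its derivative is
$$\frac{t^{-\alpha}-1}{(t-1)^2}+\frac{\alpha t^{-\alpha}}{t-1},$$
which gives (4). Equation (5) follows from
$$\frac1{(t-1)(1+(t-1)s)}=\frac1{t-1}-\frac1{t+(1-s)/s}.$$

Now define, for $t>0$,
$$R(t)=t^{-\alpha}\,\frac{\det(I+(t-1)(G+qq^*))}{\det(I+(t-1)G)}=t^{-\alpha}\Big(1+(t-1)\,q^*(I+(t-1)G)^{-1}q\Big).$$
Both determinants are positive. Apply (3) to their eigenvalue factors, and with $s=1$ to $\ln t$. This gives
$$\langle\ln R\rangle=\eta(G+qq^*)-\eta(G).$$
Diagonalize $G$ in the second expression for $R$ and apply (4) and (5). This gives
$$\langle R-1\rangle=1-\theta\cot\theta+\pi\cot\theta\,\|q\|^2-\frac\pi{\sin\theta}\,q^*Wq.$$
Since $\ln R\le R-1$, we have $\langle\ln R\rangle\le\langle R-1\rangle$. Multiplying by $b$ proves the lemma. ∎

**Lemma 4** *If $pp^*\preceq G\preceq I-qq^*$, then*
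$$2|p^*q|\le g(p)+g(q)-b\,[\eta(G+qq^*)+\eta(G-pp^*)-2\eta(G)].$$

*Proof.* Suppose first that $0\prec G\prec I$. Replacing $G$ by $I-G$ replaces $W$ by $W^{-1}$. Lemma 3 applied to $I-G$ and $p$ therefore gives
$$p^*W^{-1}p\le g(p)-b\,[\eta(G-pp^*)-\eta(G)].$$
Add this to the inequality of Lemma 3 and use $2|p^*q|\le p^*W^{-1}p+q^*Wq$.

In general, apply this case to $\epsilon I+(1-2\epsilon)G$, $\sqrt{1-2\epsilon}\,p$ and $\sqrt{1-2\epsilon}\,q$, and let $\epsilon\downarrow0$. ∎

### 3.3 Sums of eigenvalues

When $A$ is a tour, the next result is the one-dimensional lattice form of the Berezin–Li–Yau inequality [13], which is usually proved by Fourier analysis. Lemmas 2 and 4 extend it to the whole subtour polytope with no loss.

**Theorem 1** *Let $A\in\mathcal P(V)$, and let $U$ be a proper subset of $V$ with $|U|=m\ge1$. Let $H$ be a Hermitian matrix indexed by $U$ with $|H_{ij}|\le A_{ij}$ for all $i,j\in U$. Then*
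$$\sigma_k(H)\le\frac{2m}\pi\sin\frac{\pi k}m,\qquad0\le k\le m.\tag{6}$$
*Moreover, for every continuous convex function $\varphi$ on $[-2,2]$,*
$$\frac1m\sum_{j=1}^m\varphi(\lambda_j(H))\le\frac1\pi\int_0^\pi\varphi(2\cos t)\,dt.\tag{7}$$

*Proof.* Let $1\le k\le m$, and let the columns of $Q$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $H$. For $v\in U$ let $p_v^*$ be row $v$ of $Q$, and for $v\notin U$ let $p_v=0$. Define
$$G_S=\sum_{v\in S}p_vp_v^*,\qquad f(S)=\eta(G_S).$$
Since $G_V=I_k$, we have $f(V\setminus S)=f(S)$. Also $f(\emptyset)=f(\{r\})=0$ for any $r\notin U$. Thus Lemma 2 applies to $f$.

If $i\in S$ and $j\notin S$, then $p_ip_i^*\preceq G_S\preceq I-p_jp_j^*$. Using Lemma 4 with a set $S$ that attains $d_{ij}$, we get
$$2|p_i^*p_j|\le g(p_i)+g(p_j)-b\,d_{ij}.$$
The diagonal of $H$ is zero, the row sums of $A$ are 2, and $\sum_v\|p_v\|^2=k$. Consequently
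$$\sigma_k(H)\le\sum_{i<j}2A_{ij}|p_i^*p_j|\le2\sum_{v\in V}g(p_v)-b\sum_{i<j}A_{ij}d_{ij}\le2ma+2k\cos\theta.\tag{8}$$
For $0<k<m$, the choice $\theta=\pi k/m$ gives (6). For $k=0$ and $k=m$, both sides of (6) are zero.

The eigenvalues of $H$ lie in $[-2,2]$, because its absolute row sums are at most 2. For any $\theta\in(0,\pi)$, take $k$ in (8) to be the number of eigenvalues above $2\cos\theta$. We obtain
$$\sum_j(\lambda_j(H)-2\cos\theta)_+\le2ma=\frac m\pi\int_0^\pi(2\cos t-2\cos\theta)_+\,dt,$$
which is also true if there are no such eigenvalues. So (7) holds for the functions $(x-c)_+$ with $|c|<2$. It holds with equality for affine functions, since $\mathbf{Tr}\,H=0$. Every continuous convex function on $[-2,2]$ is a uniform limit of nonnegative combinations of these functions, and (7) follows. ∎

The right side of (7) cannot be lowered for any $\varphi$. Indeed, $m$ consecutive vertices of a tour induce a path with eigenvalues $2\cos(\pi j/(m+1))$, and the two sides agree in the limit $m\to\infty$.

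### 3.4 Eigenvalues of metric graphs

Theorem 1 has a consequence outside the TSP, which is not needed in Section 4. A metric graph is a finite graph whose edges are intervals of finite length. Demirel and Harrell [8] showed that semiclassical eigenvalue inequalities on such a graph can depend on its topology. For sums of eigenvalues, the absence of bridges is enough.

**Corollary 1** *Let $\Gamma$ be a connected metric graph of total length $L$ with no bridge, and let $r$ be a vertex. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the form $\int_\Gamma|du/dx|^2$ on the continuous, edgewise $H^1$ functions that vanish at $r$. Then*
$$\mu_1+\cdots+\mu_k\ge\frac{\pi^2k^3}{3L^2}\qquad\text{for all }k\ge1.$$

*Proof.* Let $u=(u_1,\dots,u_k)$ consist of the first $k$ orthonormal eigenfunctions. They are smooth on each closed edge. Subdivide the edges to remove loops and parallel edges. Fleischner's splitting lemma [9] states that, at a vertex of degree at least 4 in a connected bridgeless graph, some two edges can be moved to a new vertex so that the graph remains connected and bridgeless. This operation preserves the continuity, orthonormality and energy of $u$, and $u$ still vanishes at some vertex. So we may assume that all degrees are 2 or 3.

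For small $\epsilon>0$, replace each edge of length $\ell$ by a path with unit weights on $\lceil\ell/\epsilon\rceil$ equally spaced points, including its own copies of its endpoints. Join the copies of a vertex of degree 2 by an edge of weight 1. Join the copies of a vertex of degree 3 by a triangle with weights $\frac12$. The resulting matrix $A$ has row sums 2.

If a cut splits a triangle, moving the lone vertex of that triangle to the other side does not increase the weight of the cut. Repeating this, we reach either a singleton cut or a cut that splits no triangle. The latter is a cut of a subdivision of $\Gamma$. In both cases the weight is at least 2, so $A$ lies in the subtour polytope.

Let $Q$ have rows $\sqrt\epsilon\,u(v)$, where $v$ runs over the chosen points. Then
$$Q^*Q=I+O(\epsilon),\qquad\mathbf{Tr}\,Q^*(2I-A)Q=\epsilon^2(\mu_1+\cdots+\mu_k+O(\epsilon)).$$
Some row of $Q$ is zero. Apply (6) to the other $m=L/\epsilon+O(1)$ points. By Ky Fan's principle, the trace above is at least
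$$(1-O(\epsilon))\Big(2k-\frac{2m}\pi\sin\frac{\pi k}m\Big)=(1-O(\epsilon))\frac{\pi^2k^3}{3m^2}.$$
Divide by $\epsilon^2$ and let $\epsilon\to0$. ∎

For a circle $\mu_j=\pi^2j^2/L^2$, so the constant is best possible.

## 4 The strength of the spectral relaxations

Theorem 1 shows that a point of $\mathcal D_n$ can violate (1) only slightly. We first bound the violation, and then remove it at small cost. For $1\le k\le(n-1)/2$, put
$$\overline s_k=2+\frac{2n}\pi\sin\frac{\pi(k-1)}n,\qquad\underline s_k=\sum_{j=2}^{k+1}2\cos\frac{\pi j}n.$$
Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$,
$$\overline s_k\ge4k/\pi\ge1.27\,k.\tag{9}$$

**Lemma 5** *Let $X\in\mathcal D_n$. For all $|\zeta|=1$ and $1\le k\le(n-1)/2$ we have $\sigma_k(N_\zeta(X))\le\overline s_k$. If*
$$\sigma_k(N_\zeta(X))\le\overline s_k-\frac{40k^2}{n^2}\tag{10}$$
*for all such $\zeta$ and $k$, then $X$ satisfies (1).*

*Proof.* The entries of $H_\zeta(X)$ are bounded in modulus by those of $X+X'\in\mathcal P(V)$, and its eigenvalues are at most 2. Delete one row and the corresponding column. Interlacing and Theorem 1 give
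$$\sigma_k(N_\zeta(X))\le\sigma_k(H_\zeta(X))\le2+\frac{2(n-1)}\pi\sin\frac{\pi(k-1)}{n-1}\le\overline s_k.$$
The last step uses that $\sin x/x$ decreases on $(0,\pi]$.

The same deletion in $H_\zeta(Z)$ leaves a matrix that is conjugate, by a diagonal unitary matrix, to the adjacency matrix of a path on $n-1$ vertices. By interlacing,
$$\lambda_j(N_\zeta(Z))\ge\lambda_{j+1}(H_\zeta(Z))\ge2\cos\frac{\pi(j+1)}n\qquad(1\le j\le n-2).$$
Hence $\sigma_k(N_\zeta(Z))\ge\underline s_k$.

Write $\overline s_k=2+\int_0^{k-1}2\cos(\pi x/n)\,dx$. Compare the term 2 with the term $j=2$ of $\underline s_k$, and the integral over $[j-3,j-2]$ with the term $j$ for $j\ge3$. Since $2\cos x-2\cos y\le y^2-x^2$ for $0\le x\le y$,
$$\overline s_k-\underline s_k\le\frac{\pi^2}{n^2}\Big(\sum_{j=2}^{k+1}j^2-\frac{(k-1)^3}3\Big)=\frac{\pi^2}{n^2}\cdot\frac{15k^2+7k+2}6\le\frac{40k^2}{n^2}.$$
Thus (10) implies (1) for $k\le(n-1)/2$. The other values of $k$ follow from the identity
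$$\sigma_k(N_\zeta(X))=-2\,\mathrm{Re}\,\zeta+\sigma_{n-1-k}(N_{-\zeta}(X)),$$
which also holds for $Z$. ∎

To obtain (10) we mix $X$ with averages of powers of a tour,
$$B_m=\frac1m(Z+Z^2+\cdots+Z^m),\qquad1\le m\le n-1.$$

**Lemma 6** *We have $B_m\in\mathcal D_n$ and $\sigma_k(N_\zeta(B_m))\le2\sqrt{k(n/m-1)}$. If the costs satisfy the triangle inequality, then $C\bullet B_m\le\frac{m+1}2\,C\bullet Z$.*

*Proof.* The matrix $B_m$ puts weight $1/m$ on the arcs from each vertex to its next $m$ successors on the tour. It is doubly stochastic with zero diagonal. We must show that at least $m$ of these arcs enter each nonempty proper subset $T$ of $V$.

If $|T|\le m$, each vertex of $T$ receives at least $m-|T|+1$ arcs from outside, and $|T|(m-|T|+1)\ge m$. Suppose $|T|>m$. If some maximal run of consecutive vertices of $T$ has length at least $m$, each of its first $m$ vertices receives an arc from outside. If there is no such run, every vertex of $T$ does. Hence $B_m\in\mathcal D_n$.

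The squared Frobenius norm of $B_m$ is $n/m$, and that of its restriction to $\mathbf 1^\perp$ is $n/m-1$. So $N_\zeta(B_m)$ has Frobenius norm at most $2\sqrt{n/m-1}$, and the Cauchy–Schwarz inequality gives the bound on $\sigma_k$.

Finally, the triangle inequality gives $C\bullet Z^j\le j\,C\bullet Z$. Averaging over $j\le m$ proves the last claim. ∎

The matrix $B_{n-1}=(\mathbf{11}'-I)/(n-1)$ is the average of all tours, and is the center of $\mathcal D_n$.

**Theorem 2** *(a) Let $n\ge20$ and $X\in\mathcal D_n$. Then*
$$\Big(1-\frac{20}n\Big)X+\frac{20}nB_{n-1}$$
*lies in $\mathcal D_n$ and satisfies every valid spectral constraint. Hence, for arbitrary costs, $z_{\rm sp}-z_{\rm LP}\le\frac{20}n(\bar z-z_{\rm LP})$, where $\bar z$ is the average cost of a tour.*

*(b) Suppose the costs are nonnegative and satisfy the triangle inequality. They need not be symmetric. Then, for all $n\ge3$,*
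$$z_{\rm LP}\le z_{\rm sp}\le z_{\rm LP}+\frac{350\,(2+\ln n)}n\,z^*.$$

*Proof.* Throughout, let $|\zeta|=1$ and $1\le k\le(n-1)/2$.

(a) Call the displayed matrix $Y$. It lies in $\mathcal D_n$ by convexity. The matrix $N_\zeta(B_{n-1})$ is $-2\,\mathrm{Re}\,\zeta/(n-1)$ times the identity. By (9),
$$\sigma_k(N_\zeta(B_{n-1}))\le\frac{2k}{n-1}\le\overline s_k-k.$$
The convexity of $\sigma_k$ and the first part of Lemma 5 now give
$$\sigma_k(N_\zeta(Y))\le\overline s_k-\frac{20k}n\le\overline s_k-\frac{40k^2}{n^2}.$$
So $Y$ satisfies (1). Taking $X$ optimal for $z_{\rm LP}$ gives the bound on $z_{\rm sp}$.

(b) Clearly $0\le z_{\rm LP}\le z_{\rm sp}\le z^*$. This proves the claim for $n\le700$, where the coefficient of $z^*$ exceeds 1. Let $n>700$, let $X$ attain $z_{\rm LP}$, and form the matrices $B_m$ from an optimal tour $Z$. Put
$$\gamma_m=\frac{700}{n\,m(m+1)}\quad(1\le m\le n-2),\qquad\gamma_{n-1}=\frac{700}{n(n-1)}.$$
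Then $\sum_{m\ge l}\gamma_m=700/(nl)$ for $1\le l\le n-1$. In particular,
$$Y=\Big(1-\frac{700}n\Big)X+\sum_{m=1}^{n-1}\gamma_mB_m$$
is a convex combination of points of $\mathcal D_n$.

Let $l=\lceil4n/(k+4)\rceil$. Then $l\le n-1$ and $l\le4.5\,n/k$. For $m\ge l$ we have $n/m-1\le k/4$, so Lemma 6 gives $\sigma_k(N_\zeta(B_m))\le k$. For the other terms of $Y$ we use the bound $\overline s_k$ of Lemma 5. Together with (9), this yields
$$\sigma_k(N_\zeta(Y))\le\overline s_k-\frac{700}{nl}(\overline s_k-k)\le\overline s_k-\frac{700\,k}{4.5\,n^2}\cdot0.27\,k=\overline s_k-\frac{42k^2}{n^2}.$$
By Lemma 5, $Y$ satisfies (1). By Lemma 6, its cost is at most
$$z_{\rm LP}+z^*\sum_{m=1}^{n-1}\gamma_m\frac{m+1}2=z_{\rm LP}+\frac{350}n\Big(1+\sum_{m=1}^{n-1}\frac1m\Big)z^*\le z_{\rm LP}+\frac{350\,(2+\ln n)}n\,z^*.\qquad∎$$

Under the assumptions of part (b), $z^*\le\frac32z_{\rm LP}$ when the costs are symmetric [17, 20]. In general $z^*$ is at most an absolute constant times $z_{\rm LP}$ [18]. This gives the following.

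**Corollary 2** *On every instance with nonnegative costs satisfying the triangle inequality, adding all valid spectral constraints to the subtour relaxation increases its value by a factor of at most $1+O(\log n/n)$. For symmetric costs the factor is at most $1+525(2+\ln n)/n$.*

## 5 Conclusion

The comparison in Corollary 2 holds instance by instance. Along any sequence of metric instances with $n\to\infty$, the limiting integrality ratio of the subtour relaxation is unchanged by spectral constraints, even if they are chosen separately for each instance. A semidefinite relaxation that gains a fixed percentage over the Held–Karp bound on such a sequence must use more than the spectra considered here. The auxiliary matrices of [7] and the Chvátal–Gomory rounding of [4] are two sources of additional information.

Theorem 2 is an asymptotic statement. Its constants have not been optimized, and part (b) is informative only for large $n$. It does not replace the exact implications proved in [10, 12] for two particular constraints. We conjecture that in the undirected case no error term is needed, that is, $\sigma_k(A)\le\sigma_k(Z+Z')$ for all $A\in\mathcal P(V)$ and all $k$. A proof would have to allow equality at fractional points for $k>1$. Two triangles of weight $\frac12$ joined by a perfect matching of weight 1 have eigenvalues $2,\frac12,\frac12,0,-\frac32,-\frac32$, so $\sigma_4=3$, exactly as for a tour on six cities.
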